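# Can Representation Learning Stabilize Q-Learning? A Log-Volume Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with function approximation can diverge on off-policy data. Its standard analyses, in the linear, neural tangent and mean-field regimes alike, exclude divergence by a condition that ties the exploration policy to the discount factor. For expressive models, this condition fails at the discount factors used in practice. In these analyses, a moving feature representation is one more threat to stability.

We ask whether the opposite holds: *When Q-learning is unstable under its initial representation, can the evolution of the representation make it converge?*

We prove that it can, on every low-rank Markov decision process with exploratory data and for every discount factor. We train a whitened bottleneck and a linear head by semigradient Q-learning, with no target network, regularizer or auxiliary loss. If the bottleneck is at least as wide as the rank, then from almost every initial representation the network approaches the optimal Q-function at a dimension-free rate. For a small constant learning rate, the last iterate converges exactly. The same network can diverge exponentially when its representation is frozen. The proof rests on a potential function, the log-volume of the projection of the unknown true features onto the learned ones. The results extend to off-policy temporal-difference learning and soft Q-learning. With sufficiently many rewards, the representation converges to the true one.

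## 1 Introduction

Deep Q-learning combines bootstrapping, function approximation and off-policy data. Together, these three can cause divergence even for a linear model (Baird, 1995; Tsitsiklis and Van Roy, 1996). Neural networks nevertheless behave better than the counterexamples suggest. Their value estimates often grow to unrealistic sizes and then recover (van Hasselt et al., 2018). With normalized features, they can even be trained without a target network (Bhatt et al., 2024; Gallici et al., 2025).

Zhang et al. (2020) ask how the feature representation of a neural network evolves under temporal-difference (TD) learning and Q-learning, and whether it reaches an optimal one. For Q-learning, their mean-field analysis uses a condition of the type introduced by Melo et al. (2008), as does the analysis of Cai et al. (2019) in the neural tangent kernel (NTK) regime. The condition makes the Bellman operator a contraction in the $L^2$ norm of the data. If the model can shift the value of one action at a time, it forces the discount factor below $|\mathcal A|^{-1/2}$, where $\mathcal A$ is the action set. Zhang et al. (2020) note that the condition is strong and that they know of no weaker one.

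Under this condition, Q-learning is already stable with frozen features, and the task is to show that their motion does little harm. We study the complementary case, in which Q-learning with frozen features is unstable.

**Contribution.** We prove that learning the representation removes the need for this condition in low-rank Markov decision processes (MDPs). Our network has a wide fixed first layer, a trained and whitened bottleneck of width $m$, and a trained linear head. We require only that $m$ be at least the rank of the MDP, that the data cover the transitions, and that the first layer be expressive enough.

- The time-averaged error decays at a rate independent of the number of states and of the width of the first layer (Theorem 4.5).
- At a small constant learning rate, the last iterate converges to the optimal Q-function with no error floor (Theorem 4.6).
- The same network can diverge when its representation is frozen, and so can the corresponding kernel method. Convergence can also fail when $m$ is below the rank (Proposition 4.7).
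- The minibatch algorithm inherits the time-averaged guarantee (Theorem 4.8).
- With several rewards whose Q-functions span the true feature space, the representation converges to that space (Proposition 6.2).

Two standard arguments are unavailable. The semigradient is not monotone, so distance to the optimum is not a Lyapunov function. The head may be unstable, so a two-timescale analysis has no equilibrium to track. We show instead that the network is exactly the projection of a hidden function that performs perturbed value iteration. The perturbation is the part of that function which the features miss. Whenever this part is large, the features turn toward the true feature space, and a determinant bounded by one increases. This can happen only to a limited extent.

Our theorems do not contain those of Zhang et al. (2020). We use whitening and exact low rank, and we keep the first layer fixed. We prove that feature learning gives stability, and claim no statistical advantage over kernel methods.

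**Related Work.** Agazzi and Lu (2022) and Brandfonbrener and Bruna (2020) study nonlinear TD on-policy. Settai et al. (2026) prove convergence of noisy mean-field soft Q-learning when regularization dominates the sensitivity of the target, which biases the limit. Li et al. (2026) track feature learning on a constructed family of finite-horizon MDPs. Other routes to stability use averagers (Gordon, 1995), gradient corrections (Maei et al., 2010), full matrix gains (Devraj and Meyn, 2017), fitted iteration or target networks (Munos and Szepesvári, 2008; Zhang et al., 2021), or normalization with weight decay (Gallici et al., 2025).

Ghosh and Bellemare (2020) show that orthogonal representations invariant under the transition operator are stable for off-policy TD. They, Chung et al. (2019) and Chang et al. (2022) learn features through separate objectives. Lyle et al. (2021), Le Lan et al. (2023) and Tang and Munos (2023) study features trained by TD itself, for policy evaluation with one free embedding per state. To our knowledge, no earlier result shows that the Q-learning update itself finds a stable representation.

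Our potential comes from subspace tracking. With an identity kernel and a least-squares head, our feature update is a continuous-time form of GROUSE (Balzano et al., 2010), for which Zhang and Balzano (2016) prove that the same determinant increases. The new difficulties are an arbitrary kernel, targets generated by the network itself, and a head that lags behind them and may diverge.

**Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, where $\mu$ is the data distribution. For operators, $\|\cdot\|$ is the operator norm. We write $\|\cdot\|_\infty$ for the norm of $L^\infty(\mu)$ and $|\cdot|$ for the Euclidean norm. We set $(f\otimes g)h=\langle g,h\rangle f$, and $\Pi^\perp=I-\Pi$ for an orthogonal projection $\Pi$. A dot denotes a time derivative, and differential relations hold for almost every time. The letter $C$ denotes an absolute constant that may change between lines.

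## 2 Background

### 2.1 Off-Policy Control

Consider an MDP with a measurable state space, a finite action set $\mathcal A$, transition kernel $P$, rewards $|r|\le1$ and discount factor $\gamma\in(0,1)$. Write $x=(s,a)$ and $H=1/(1-\gamma)$. The Bellman optimality operator is
$$\mathcal TQ(x)=\mathbb E\Big[r+\gamma\max_{a'\in\mathcal A}Q(s',a')\,\Big|\,x\Big].$$
It is a $\gamma$-contraction in the supremum norm. Its fixed point $Q^*$ is the optimal Q-function and satisfies $\|Q^*\|_\infty\le H$.

The learner observes independent transitions $(x,r,s')$ with $x\sim\mu$. The distribution $\mu$ need not be stationary for any policy.

### 2.2 Volume Between Subspaces

Let $\mathcal V\subset L^2(\mu)$ have dimension $k$, and let $\Pi_{\mathcal V}$ be the orthogonal projection onto it. For another orthogonal projection $\Pi$, define
$$K(\Pi)=\Pi_{\mathcal V}\Pi|_{\mathcal V},\qquad \Lambda(\Pi)=-\tfrac12\log\det K(\Pi).$$
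The eigenvalues of $K(\Pi)$ lie in $[0,1]$, and $e^{-\Lambda}$ is the factor by which $\Pi$ shrinks volumes in $\mathcal V$. Thus $\Lambda\ge0$, with equality exactly when the range of $\Pi$ contains $\mathcal V$. Along a locally Lipschitz curve $\Pi_t$ on which $\Lambda_t=\Lambda(\Pi_t)$ is finite, we have
$$\dot\Lambda_t=-\tfrac12\operatorname{tr}\big(K_t^{-1}\Pi_{\mathcal V}\dot\Pi_t|_{\mathcal V}\big),\qquad \|K_t^{-1}\|\le e^{2\Lambda_t}.\tag{2.1}$$

## 3 Q-Learning

**Parameterization of Q-Function.** Let $\psi(x)\in\mathbb R^d$ be a fixed first layer with $|\psi(x)|\le1$. An example is $\psi(x)=d^{-1/2}(\sigma(x;\theta_i))_{i\le d}$ with $|\sigma|\le1$ and independent $\theta_i\sim\rho_0$. We use the network
$$Q(x)=w^\top\phi(x),\qquad \phi(x)=W\psi(x),\qquad w\in\mathbb R^m,\quad W\in\mathbb R^{m\times d}.$$
Let $\Sigma=\mathbb E_\mu[\psi\psi^\top]$. We take $m\le\operatorname{rank}\Sigma$ and denote the smallest nonzero eigenvalue of $\Sigma$ by $\lambda$. The kernel operator of the first layer and its seminorm are
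$$Gf(x)=\psi(x)^\top\mathbb E_\mu[f\psi],\qquad \|f\|_G^2=\langle f,Gf\rangle=|\mathbb E_\mu[f\psi]|^2.$$
Note that $0\preceq G\preceq I$.

**Q-Learning Dynamics.** We keep the bottleneck white, as in decorrelated batch normalization (Huang et al., 2018), and fold the whitening into the weights (Desjardins et al., 2015). The stepsize of $W$ is normalized by a leaky running maximum, as in AdaMax (Kingma and Ba, 2015).

> **Algorithm 1: Q-Learning with a Whitened Bottleneck**
>
> **Initialization:** $W$ has independent $N(0,1)$ entries, $w=0$ and $N=1$. The stepsize is $\epsilon$, and $\eta$ is the relative learning rate of the features.
>
> **For** $j=0,\dots,J-1$:
>
> 1. Draw $n$ transitions, and let $\widehat{\mathbb E}$ denote the average over them.
> 2. With $M=\widehat{\mathbb E}[\phi\phi^\top]$, set $W\leftarrow M^{-1/2}W$ and $w\leftarrow M^{1/2}w$. Record $Q_j=w^\top W\psi$ and set $N\leftarrow\max\{1+|w|,\,e^{-\epsilon/2}N\}$.
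> 3. Compute the TD errors $\delta=r+\gamma\max_{a'}Q_j(s',a')-Q_j(x)$.
> 4. Set $v=\widehat{\mathbb E}\big[(\delta-\phi^\top\widehat{\mathbb E}[\delta\phi])\,\psi\big]$, and then $v\leftarrow v-W^\top\widehat{\mathbb E}[\phi\,\psi^\top v]$.
> 5. Update $(w,W)\leftarrow\big(w+\epsilon\,\widehat{\mathbb E}[\delta\phi],\ W+\epsilon\eta N^{-2}\,wv^\top\big)$.

To interpret step 4, let $\Pi$ project onto $\operatorname{span}\phi$. Whiten a perturbation of $\phi$ by choosing the orthonormal basis of its span that is nearest to $\phi$. The derivative of this whitening map is $\Pi^\perp$. The first half of step 4 backpropagates the TD error through this map, and the second half folds the map into $W$. The target is never differentiated, and only $m\times m$ matrices are inverted.

**Continuous-Time Limit.** As $\epsilon\to0$ and $n\to\infty$, Algorithm 1 becomes the ordinary differential equation (ODE)
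$$\dot w_t=\mathbb E_\mu[\delta_t\phi_t],\qquad \dot\phi_t=\eta_t\,w_t\,g_t,\qquad w_0=0,\quad \mathbb E_\mu[\phi_0\phi_0^\top]=I.\tag{3.1}$$
Here $Q_t=w_t^\top\phi_t$, the operator $\Pi_t$ projects onto $\operatorname{span}\phi_t$, and
$$\delta_t=\mathcal TQ_t-Q_t,\quad g_t=\Pi_t^\perp G\,\Pi_t^\perp\delta_t,\quad \eta_t=\frac{\eta}{N_t^2},\quad N_t=\sup_{\tau\le t}e^{-(t-\tau)/2}\big(1+\|Q_\tau\|\big).\tag{3.2}$$
Since $g_t$ is orthogonal to the features, they remain orthonormal. Under Assumption 4.2 below, the right-hand side of (3.1) is locally Lipschitz in the past trajectory, and $w_t$ grows at most exponentially. Picard iteration therefore gives a unique global solution.

**Feature Representation.** We identify the representation with $\Pi_t$. Equation (3.1) gives
$$\dot Q_t=\Pi_t\delta_t+\eta_t\|Q_t\|^2g_t,\qquad \dot\Pi_t=\eta_t\,(g_t\otimes Q_t+Q_t\otimes g_t).\tag{3.3}$$
We compare (3.3) with two methods that use a fixed representation. The first sets $\eta=0$. The second is $\dot Q_t=G\delta_t$, which is linear Q-learning on all of $\psi$. It describes the NTK regime when $\psi$ consists of tangent features.

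## 4 Main Results

We state three assumptions, and then treat the ODE in §4.1 and Algorithm 1 in §4.2.

**Assumption 4.1 (Low rank).** There is a $k$-dimensional space $\mathcal V$ of bounded functions such that $\mathcal TQ\in\mathcal V$ for every bounded $Q$. The bottleneck has width $m\ge k$.

This holds if $P(ds'|x)=\sum_{i\le k}f_i(x)\nu_i(ds')$ and the mean reward lies in the span of the $f_i$, which is the standard low-rank MDP (Jin et al., 2020; Agarwal et al., 2020). It includes block MDPs with arbitrary emission distributions. The learner does not know $\mathcal V$.

**Assumption 4.2 (Coverage).** For some $L\ge1$, all bounded $Q,\bar Q$ satisfy $\|\mathcal TQ-\mathcal T\bar Q\|_\infty\le L\|Q-\bar Q\|$.

Suppose that $\mu(ds,a)=\nu(ds)\pi_{\rm E}(a|s)$ with $\pi_{\rm E}\ge\pi_{\min}>0$, and that every $P(\cdot|x)$ has a density of $L^2(\nu)$ norm at most $c$. By the Cauchy–Schwarz inequality, the assumption holds with $L=c/\sqrt{\pi_{\min}}$. In particular, it holds for every finite MDP and every $\mu$ with full support. Assumption 6.1 of Zhang et al. (2020) makes the $L^2$ Lipschitz constant of $\mathcal T$ smaller than one, whereas we allow any finite $L$. Assumption 4.2 also shows that $\mathcal T$ ignores $\mu$-null sets, so it is a $\gamma$-contraction on $L^\infty(\mu)$.

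**Assumption 4.3 (Expressivity).** There are $R\ge1$ and $\vartheta\in[0,1/2]$ such that every $f\in\mathcal V$ admits $b\in\mathbb R^d$ with $|b|\le R\|f\|$ and $\|f-b^\top\psi\|\le\vartheta\|f\|$.

This is the counterpart of the $\chi^2$ condition of Zhang et al. (2020). Suppose that an orthonormal basis of $\mathcal V$ has the form $\int c_i(\theta)\sigma(\cdot;\theta)\,d\rho_0$ with $\sum_i\int c_i^2\,d\rho_0\le R_0^2$. By Markov's inequality, a random first layer then achieves $R=R_0/\sqrt p$ and $\vartheta=R_0/\sqrt{pd}$ with probability at least $1-2p$.

The initialization enters our bounds only through $\Lambda_0=\Lambda(\Pi_0)$.

**Lemma 4.4.** Under Assumptions 4.1 and 4.3, the Gaussian initialization satisfies $\mathbb E\Lambda_0\le k\log(4R)$. In particular, $\Lambda_0<\infty$ almost surely.

*Proof.* See §A.4. ∎

### 4.1 Global Optimality and Convergence of ODE Solution

An unstable head can make $Q_t$ very large before the features adapt. We therefore measure error by
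$$\mathrm{err}(Q)=\min\{\|Q-Q^*\|,\,H\}.$$

**Theorem 4.5.** Let Assumptions 4.1–4.3 hold, and let $\Lambda_0<\infty$ and $0<\eta\le1/(32L^2)$. For every $T>0$, the solution of (3.1) satisfies
$$\frac1T\int_0^T\mathrm{err}(Q_t)^2\,dt\le CH^4\bigg(\frac1T+L^3R\sqrt{\frac{\Lambda_0}{\eta T}}+L^5R\,\eta+L^4\vartheta^2\bigg).\tag{4.1}$$

For large $T$, the choice $\eta=T^{-1/3}$ gives the rate $O(T^{-1/3})$, up to the approximation error of the first layer. The bound involves neither $d$, $m$, $\lambda$ nor the number of states. The next theorem removes the floor in $\eta$ once $\eta$ is below a threshold that depends on $\lambda$.

**Theorem 4.6.** Let Assumptions 4.1–4.3 hold with $\vartheta=0$, and let $\Lambda_0<\infty$ and $0<\eta\le10^{-3}\sqrt\lambda/(H^2L^3)$. Then
$$\int_0^\infty\mathrm{err}(Q_t)^2\,dt\le CH^4\Big(1+\frac{L^2\Lambda_0}{\lambda\eta}\Big),\qquad \lim_{t\to\infty}\|Q_t-Q^*\|=0.$$
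In particular, $\|\Pi_t^\perp Q^*\|\to0$.

Thus every sufficiently small positive $\eta$ gives convergence. The following example shows that $\eta=0$ does not, so whitening alone is not the explanation. It adapts the example of Tsitsiklis and Van Roy (1996).

**Proposition 4.7.** Take one state, two actions, $\gamma=0.9$, $\mu=(0.9,0.1)$ and $m=1$. Let $\psi(1)=(1,0)/\sqrt5$ and $\psi(2)=(2,1)/\sqrt5$.

1. For $r\equiv1$, Assumptions 4.1–4.3 hold with $k=1$ and $\vartheta=0$. From $\phi_0\propto(1,2)$, the solution of (3.1) converges to $Q^*$ for all small $\eta>0$, and diverges exponentially for $\eta=0$.
2. For $r\equiv1$, the solution of $\dot Q_t=G\delta_t$ with $Q_0=0$ diverges exponentially.
3. For $r=(-0.8,0.2)$, the rank is $k=2>m$. For all small $\eta>0$, no solution of (3.1) converges to $Q^*$.

*Proof.* See §A.5. ∎

In part 1, the representation turns from the direction $(1,2)$ to the direction $(1,1)$, however small $\eta$ is. In part 2, the fixed features represent every function, so the failure is not one of expressivity.

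### 4.2 Global Optimality and Convergence of Q-Learning Dynamics

**Theorem 4.8.** Let the conditions of Theorem 4.5 hold with $\vartheta=0$, and fix the initialization. Let $p\in(0,1)$, $T=J\epsilon\le1/(80L^4\eta^3)$ and $\zeta=\eta^3e^{-2\Lambda_0-2}/k$. Suppose that
$$\epsilon\le\frac{\zeta}{CL^2},\qquad n\ge\frac{CL^4\log(2J/p)}{\lambda^2\zeta^2}.$$
Then, with probability at least $1-p$, the average $J^{-1}\sum_{j<J}\mathrm{err}(Q_j)^2$ is bounded by the right-hand side of (4.1).

*Proof.* See §B. ∎

For $T$ of order $1/(L^4\eta^3)$, the bound is $O(H^4L^5R\,\eta\sqrt{1+\Lambda_0})$. Any accuracy is therefore reached with a number of transitions polynomial in its inverse and in $H$, $L$, $R$, $k$, $1/\lambda$ and $e^{\Lambda_0}$. The last quantity can be exponential in $k$, so this sample bound is polynomial only for fixed rank. The bounds for the ODE are polynomial in $k$.

## 5 Proof of Main Results

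We treat the ODE and the algorithm together.

**Definition 5.1.** A *$\zeta$-solution* is a locally Lipschitz curve $(\Pi_t,Q_t)$ with the following properties. Each $\Pi_t$ projects orthogonally onto an $m$-dimensional subspace of $\operatorname{span}\psi$. We have $\Pi_tQ_t=Q_t$ and $Q_0=0$. With the definitions in (3.2), the two equations in (3.3) hold up to additive errors $\Delta_t^Q$ and $\Delta_t^\Pi$ satisfying $\|\Delta_t^Q\|\le\zeta N_t$ and $\|\Delta_t^\Pi\|\le\zeta$.

Throughout this section, fix a $\zeta$-solution with $\eta\le1/(32L^2)$ and $0\le\zeta\le\eta^3$. Since $\Pi_t^\perp\delta_t=\Pi_t^\perp\mathcal TQ_t$ and $\|\mathcal T0\|_\infty\le1$, we have
$$\|Q_t\|\le N_t,\qquad \|g_t\|\le\|\mathcal TQ_t\|_\infty\le LN_t,\qquad \dot N_t\ge-N_t/2.\tag{5.1}$$

The central object is the *lift* $V_t\in\mathcal V$, defined by
$$\dot V_t=\mathcal TQ_t-(1+\eta_tS_t)V_t,\qquad S_t=\langle g_t,V_t\rangle,\qquad V_0=0.\tag{5.2}$$
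The algorithm never computes it. The first lemma shows that, for $\zeta=0$, the network is exactly the projection of the lift onto the current features.

**Lemma 5.2.** The lift exists as long as the $\zeta$-solution does, and
$$\|V_t\|_\infty\le3LN_t,\qquad |\eta_tS_t|\le1/8,\qquad \|Q_t-\Pi_tV_t\|\le11L\zeta N_t.$$

*Proof.* See §A.1. ∎

We measure the parts of the lift and of the target that the features miss by
$$A_t=\|\Pi_t^\perp V_t\|_G/N_t\le3L,\qquad B_t=\|\Pi_t^\perp\mathcal TQ_t\|_G/N_t\le L.$$
The second lemma is the key estimate. It uses no stability property of the head.

**Lemma 5.3.** As long as $\Lambda_t<\infty$,
$$\frac{d}{dt}\Big(\Lambda_t+\frac\eta2A_t^2\Big)\le-\frac\eta4A_t^2+18L^2\eta\,(\eta B_t+\zeta)^2+k\zeta e^{2\Lambda_t}.$$

*Proof.* See §A.2. ∎

If $Q_t$ equaled $V_t$ and $S_t$ vanished, then (5.2) would be value iteration in continuous time. The third lemma bounds the effect of the discrepancy
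$$h_t=L\|Q_t-V_t\|/N_t+3L\eta A_tB_t.$$

**Lemma 5.4.** For every $T$,
$$\int_0^T\mathrm{err}(Q_t)^2\,dt\le9H^3+360H^4\int_0^Th_t^2\,dt.$$

*Proof.* See §A.3. ∎

**Proof of Theorem 4.5.** We prove (4.1) in two cases. The first is $\zeta=0$ with arbitrary $T$, which gives the theorem. The second is $\zeta$ and $T$ as in Theorem 4.8.

In the first case, Lemma 5.3 and $B_t\le L$ give
$$\frac{d}{dt}\Big(\Lambda_t+\frac\eta2A_t^2\Big)\le-\frac\eta4A_t^2+73L^4\eta^3,\tag{5.3}$$
so $\Lambda_t$ remains finite. In the second case, (5.3) holds while $\Lambda_t\le\Lambda_0+1$, because then $k\zeta e^{2\Lambda_t}\le\eta^3$ and $\eta B_t+\zeta\le2\eta L$. Since $A_0=0$, it gives $\Lambda_t\le\Lambda_0+73/80$. By continuity, (5.3) holds on all of $[0,T]$.

Integrating (5.3) and using $\Lambda_T\ge0$, we obtain
$$\frac1T\int_0^TA_t^2\,dt\le\frac{4\Lambda_0}{\eta T}+292L^4\eta^2.\tag{5.4}$$
Assumption 4.3, applied to $V_t$, gives
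$$\|\Pi_t^\perp V_t\|^2=\langle\Pi_t^\perp V_t,V_t\rangle\le R\|V_t\|\,\|\Pi_t^\perp V_t\|_G+\vartheta\|V_t\|\,\|\Pi_t^\perp V_t\|.$$
Solving this quadratic inequality and using Lemma 5.2 yields
$$\|Q_t-V_t\|/N_t\le\sqrt{3LRA_t}+3L\vartheta+11L\zeta.$$
Hence $h_t^2\le C(L^3RA_t+L^4\vartheta^2+L^6\eta^2)$, where $L^6\eta^2\le L^4\eta$. We bound the time average of $A_t$ by the square root of (5.4). Lemma 5.4 then gives (4.1). ∎

**Proof of Theorem 4.6.** Here $\zeta=0$ and $\mathcal V\subset\operatorname{span}\psi$. Thus $V_t-Q_t=\Pi_t^\perp V_t$ lies in $\operatorname{span}\psi$, where $G\succeq\lambda I$. Since $\lambda\le1$,
$$h_t\le LA_t/\sqrt\lambda+3L^2\eta A_t\le2LA_t/\sqrt\lambda.$$
Next, $B_t\le\|\delta_t\|\le2L\|Q_t-Q^*\|$ and $B_t\le L$, so $B_t\le2L\,\mathrm{err}(Q_t)$.

Let $I_T=\int_0^T\mathrm{err}(Q_t)^2dt$. Integrating Lemma 5.3 gives
$$\int_0^TA_t^2\,dt\le4\Lambda_0/\eta+288L^4\eta^2I_T.$$
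Lemma 5.4 therefore yields
$$I_T\le9H^3+\frac{1440H^4L^2}{\lambda}\Big(\frac{4\Lambda_0}{\eta}+288L^4\eta^2I_T\Big).$$
By the choice of $\eta$, the coefficient of $I_T$ on the right is below $1/2$. Rearranging and letting $T\to\infty$ proves the integral bound.

Finally, (3.3) gives $\|\dot Q_t\|\le(1+\eta)\|\delta_t\|\le4L\|Q_t-Q^*\|$. Thus $\mathrm{err}(Q_t)$ is Lipschitz in $t$. As it is also square integrable, it tends to zero. ∎

## 6 Extension to TD, Soft Q-Learning and Several Rewards

### 6.1 Off-Policy TD and Soft Q-Learning

**Proposition 6.1.** Theorems 4.5 and 4.6 hold for every $\gamma$-contraction $\mathcal T$ on $L^\infty(\mu)$ that satisfies $\|\mathcal T0\|_\infty\le1$ and Assumptions 4.1–4.3, with $Q^*$ its fixed point.

*Proof.* The proofs use no other property of $\mathcal T$. ∎

Consider a low-rank MDP satisfying the sufficient condition stated after Assumption 4.2. Proposition 6.1 allows the maximum over actions to be replaced by any function that vanishes at zero and is 1-Lipschitz in the maximum norm. An average under a target policy gives off-policy TD. The function $\beta\log\big(|\mathcal A|^{-1}\sum_ae^{Q(s',a)/\beta}\big)$ gives soft Q-learning, without the analogue of the condition of Melo et al. (2008) that Zhang et al. (2020) require.

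One may also clip the bootstrapped value to $[-H,H]$. Then $\|\mathcal TQ_t\|\le H$, and the identity $\frac12\frac d{dt}\|Q_t\|^2=\langle Q_t,\mathcal TQ_t\rangle-\|Q_t\|^2$ keeps $\|Q_t\|\le H$. This removes the transient growth.

### 6.2 Convergence to the True Representation

With one reward, Theorem 4.6 guarantees that the representation captures $Q^*$. Several rewards can identify all of $\mathcal V$.

Let $\mathcal T^1,\dots,\mathcal T^\ell$ be as in Proposition 6.1, with common $\mathcal V$, $L$ and $\gamma$, and with $\sum_i\|\mathcal T^i0\|_\infty^2\le1$. Give each operator its own head $w^i$, and define $Q^i,\delta^i,g^i$ as before. Train the shared features by $\dot\phi_t=\eta_t\sum_iw_t^ig_t^i$. Each norm of a tuple, including the one in $N_t$, is the Euclidean norm of the corresponding norms of its components.

**Proposition 6.2.** Under the conditions of Theorem 4.6, each $Q_t^i$ converges to the fixed point of $\mathcal T^i$. If these fixed points span $\mathcal V$ and $m=k$, then $\|\Pi_t-\Pi_{\mathcal V}\|\to0$.

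*Proof.* We now have $\dot\Pi=\eta_t\sum_i(g^i\otimes Q^i+Q^i\otimes g^i)$ and $\dot Q^i=\Pi\delta^i+\dot\Pi Q^i$. Define the tuple $V$ by (5.2), with $S$ the matrix $S_{ij}=\langle g^j,V^i\rangle$. The differences $\xi^i=Q^i-\Pi V^i$ satisfy
$$\dot\xi^i=-\xi^i-\eta_t\sum_jS_{ij}\xi^j+\eta_t\sum_j\langle Q^j,\xi^i\rangle g^j,$$
so they vanish identically.

The Frobenius norm of $S$ is at most $ABN^2$, and it bounds the action of $S$ in each tuple norm. Also $\|\dot\Pi\|\le\eta B$ as before. In (A.1) and (A.2), the term $S/N^2$ becomes $\operatorname{tr}S/N^2$, so it still cancels. Every other occurrence of $S$ is controlled through its norm. Hence Lemmas 5.2–5.4 with $\zeta=0$, and the proof of Theorem 4.6, hold with the same constants.

It follows that $\Pi_t^\perp f\to0$ for each fixed point $f$, and hence for all $f\in\mathcal V$ if the fixed points span it. For $m=k$, this gives $\Pi_t\to\Pi_{\mathcal V}$. ∎

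## References

- Agarwal, A., Kakade, S., Krishnamurthy, A. and Sun, W. (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*.
- Agazzi, A. and Lu, J. (2022). Temporal-difference learning with nonlinear function approximation: Lazy training and mean field regimes. *MSML*. arXiv:1905.10917.
- Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.
- Balzano, L., Nowak, R. and Recht, B. (2010). Online identification and tracking of subspaces from highly incomplete information. *Allerton*.
- Bhatt, A. et al. (2024). CrossQ: Batch normalization in deep reinforcement learning for greater sample efficiency and simplicity. *ICLR*.
- Brandfonbrener, D. and Bruna, J. (2020). Geometric insights into the convergence of nonlinear TD learning. *ICLR*.
- Cai, Q., Yang, Z., Lee, J. D. and Wang, Z. (2019). Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027.
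- Chang, J., Wang, K., Kallus, N. and Sun, W. (2022). Learning Bellman complete representations for offline policy evaluation. *ICML*.
- Chung, W., Nath, S., Joseph, A. and White, M. (2019). Two-timescale networks for nonlinear value function approximation. *ICLR*.
- Desjardins, G., Simonyan, K., Pascanu, R. and Kavukcuoglu, K. (2015). Natural neural networks. *NeurIPS*.
- Devraj, A. and Meyn, S. (2017). Zap Q-learning. *NeurIPS*.
- Gallici, M. et al. (2025). Simplifying deep temporal difference learning. *ICLR*.
- Ghosh, D. and Bellemare, M. G. (2020). Representations for stable off-policy reinforcement learning. *ICML*.
- Gordon, G. (1995). Stable function approximation in dynamic programming. *ICML*.
- Huang, L., Yang, D., Lang, B. and Deng, J. (2018). Decorrelated batch normalization. *CVPR*.
- Jin, C., Yang, Z., Wang, Z. and Jordan, M. I. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
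- Kingma, D. and Ba, J. (2015). Adam: A method for stochastic optimization. *ICLR*.
- Le Lan, C. et al. (2023). Bootstrapped representations in reinforcement learning. *ICML*.
- Li, S., Zhang, D., Zou, D. and Zhang, W. (2026). On the feature evolution of temporal difference learning. arXiv:2611.04158.
- Lyle, C., Rowland, M., Ostrovski, G. and Dabney, W. (2021). On the effect of auxiliary tasks on representation dynamics. *AISTATS*.
- Maei, H., Szepesvári, C., Bhatnagar, S. and Sutton, R. (2010). Toward off-policy learning control with function approximation. *ICML*.
- Melo, F., Meyn, S. and Ribeiro, M. I. (2008). An analysis of reinforcement learning with function approximation. *ICML*.
- Munos, R. and Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *JMLR* 9.
- Settai, H., Kozuno, T. and Ito, S. (2026). On the convergence of semi-gradient TD: A mean field perspective. arXiv:2610.20014.
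- Tang, Y. and Munos, R. (2023). Towards a better understanding of representation dynamics under TD-learning. *ICML*.
- Tsitsiklis, J. and Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. *Machine Learning* 22.
- van Hasselt, H. et al. (2018). Deep reinforcement learning and the deadly triad. arXiv:1812.02648.
- Zhang, D. and Balzano, L. (2016). Global convergence of a Grassmannian gradient descent algorithm for subspace estimation. *AISTATS*.
- Zhang, S., Yao, H. and Whiteson, S. (2021). Breaking the deadly triad with a target network. *ICML*.
- Zhang, Y., Cai, Q., Yang, Z., Chen, Y. and Wang, Z. (2020). Can temporal-difference and Q-learning learn representation? A mean-field theory. arXiv:2006.04761.

## A Proofs for §4–5

We omit the time index, except on $\eta_t=\eta/N^2$. We use repeatedly that, in any norm, $\dot f=q-\kappa f$ with scalar $\kappa$ implies $\frac d{dt}\|f\|\le\|q\|-\kappa\|f\|$.

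### A.1 Proof of Lemma 5.2

By Assumption 4.1, (5.2) is an ODE in $\mathcal V$. Let $y=\|V\|_\infty/N$. While $y\le3L$, (5.1) gives $|\eta_tS|\le3\eta L^2\le1/8$, and hence
$$\dot y\le L-\tfrac78y+\tfrac12y=L-\tfrac38y.$$
Since $y_0=0$, we have $y\le8L/3$ at all times. This proves existence and the first two bounds.

Let $\xi=Q-\Pi V$. By (3.3) and (5.2),
$$\dot Q=\Pi\mathcal TQ-Q+\eta_t\|Q\|^2g+\Delta^Q,$$
$$\frac{d}{dt}(\Pi V)=\eta_t\langle Q,V\rangle g+\eta_tSQ+\Delta^\Pi V+\Pi\mathcal TQ-(1+\eta_tS)\Pi V.$$
Because $\Pi Q=Q$, we have $\|Q\|^2-\langle Q,V\rangle=\langle Q,\xi\rangle$. Subtracting gives
$$\dot\xi=-(1+\eta_tS)\xi+\eta_t\langle Q,\xi\rangle g+\Delta^Q-\Delta^\Pi V.$$
Now $|\eta_tS|+\eta_t\|Q\|\|g\|\le4\eta L^2\le1/8$. Therefore
$$\frac{d}{dt}\frac{\|\xi\|}{N}\le-\frac38\frac{\|\xi\|}{N}+4L\zeta.$$
Since $\xi_0=0$, the third bound follows. ∎

### A.2 Proof of Lemma 5.3

**Derivative of the log-volume.** By (2.1) and (3.3),
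$$\dot\Lambda=-\eta_t\langle g,K^{-1}\Pi_{\mathcal V}Q\rangle-\tfrac12\operatorname{tr}\big(K^{-1}\Pi_{\mathcal V}\Delta^\Pi|_{\mathcal V}\big).$$
Since $Q=\Pi V+\xi$ and $V\in\mathcal V$, we have $K^{-1}\Pi_{\mathcal V}Q=V+K^{-1}\Pi_{\mathcal V}\xi$. The possibly ill-conditioned matrix $K^{-1}$ thus cancels in the main term. By Lemma 5.2,
$$\dot\Lambda\le-\eta\frac{S}{N^2}+\Big(11\eta L^2+\frac k2\Big)\zeta e^{2\Lambda}\le-\eta\frac{S}{N^2}+k\zeta e^{2\Lambda}.\tag{A.1}$$

**Derivative of the missed part.** Let $D=\Pi^\perp V$, so that $\|D\|_G=AN$ and $S=\langle GD,\Pi^\perp\mathcal TQ\rangle$. By (5.2),
$$\dot D=\Pi^\perp\mathcal TQ-(1+\eta_tS)D-\dot\Pi V.$$
Taking the inner product with $GD/N^2$ gives
$$\frac{d}{dt}\frac{A^2}{2}=\frac{S}{N^2}-\Big(1+\eta_tS+\frac{\dot N}{N}\Big)A^2-\frac{\langle GD,\dot\Pi V\rangle}{N^2}.$$
The factor in parentheses is at least $3/8$. As $G^2\preceq G$, we have $\|GD\|\le AN$ and $\|g\|\le BN$. As $g\perp Q$, we have $\|\dot\Pi\|\le\eta_t\|g\|\|Q\|+\zeta\le\eta B+\zeta$. Hence
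$$\frac{d}{dt}\frac{A^2}{2}\le\frac{S}{N^2}-\frac38A^2+3LA(\eta B+\zeta)\le\frac{S}{N^2}-\frac14A^2+18L^2(\eta B+\zeta)^2.\tag{A.2}$$
Add $\eta$ times (A.2) to (A.1). The term $S/N^2$, which has no definite sign, cancels, and the lemma follows. ∎

### A.3 Proof of Lemma 5.4

Let $E=\|V-Q^*\|_\infty$. By contraction and Assumption 4.2,
$$\|\mathcal TQ-Q^*\|_\infty\le\gamma E+L\|Q-V\|.$$
Also $|S|\le ABN^2$, so $\|\eta_tSV\|_\infty\le3L\eta ABN$. Therefore (5.2) gives
$$\dot E\le-E/H+hN.\tag{A.3}$$

To control $N$, define
$$Z_t=\sup_{\tau\le t}e^{-(t-\tau)/2}(2H+E_\tau),\qquad u=1-2H/Z\in[0,1).$$
By Lemma 5.2, $1+\|Q\|\le1+\|V\|+\|\xi\|\le2H+E+N/2$. Take the discounted supremum over the past, and use $e^{-(t-\tau)/2}N_\tau\le N_t$. This gives $N\le Z+N/2$, so $N\le2Z$.

On the open set where $Z>2H+E$, we have $\dot Z=-Z/2$. Almost everywhere on its complement, $\dot Z=\dot E$ and $E=uZ$. In both cases, using (A.3) in the second, $z=\log(Z/2H)$ satisfies
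$$\dot z\le-\frac{u}{2H}+2h.$$
Let $\Phi(z)=z-1+e^{-z}\ge0$, whose derivative is $1-e^{-z}=u$. Then
$$\frac{d}{dt}\Phi(z)\le-\frac{u^2}{2H}+2hu\le-\frac{u^2}{4H}+4Hh^2.$$
Since $Z_0\le3H$, we have $\Phi(z_0)\le1/8$. Hence
$$\int_0^Tu^2\,dt\le\frac H2+16H^2\int_0^Th^2\,dt.\tag{A.4}$$

Finally, $\|Q-Q^*\|\le E+\|Q-V\|\le(u+2h)Z$. If $u\le1/3$, then $Z\le3H$. If $u>1/3$, then $H<3Hu$. In either case, $\mathrm{err}(Q)\le3H(u+2h)$. Thus $\mathrm{err}(Q)^2\le18H^2u^2+72H^2h^2$, and (A.4) completes the proof. ∎

### A.4 Proof of Lemma 4.4

Enlarging the range of $\Pi$ cannot increase $\Lambda(\Pi)$. It therefore suffices to consider the first $k$ features $f_1,\dots,f_k$ before whitening, which are almost surely linearly independent.

Let $f_1^*,\dots,f_k^*$ be an orthonormal basis of $\mathcal V$, and set $Y_{ij}=\langle f_i,f_j^*\rangle$. Then $\det K=(\det Y)^2/\det(\langle f_i,f_j\rangle)$. Hadamard's inequality gives
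$$\Lambda_0\le\sum_{i\le k}\log\|f_i\|-\log|\det Y|.$$
Since $\mathbb E\|f_i\|^2=\operatorname{tr}\Sigma\le1$, the sum has nonpositive expectation.

The rows of $Y$ are independent centered Gaussian vectors with covariance $M=(\langle f_i^*,Gf_j^*\rangle)$. For $f\in\mathcal V$, Assumption 4.3 gives
$$\tfrac12\|f\|^2\le\langle f,b^\top\psi\rangle\le R\|f\|\|f\|_G,$$
so $M\succeq(2R)^{-2}I$. The variable $|\det Y|/\sqrt{\det M}$ is distributed as a product of chi variables with $1,\dots,k$ degrees of freedom. Each has expected logarithm at least $\mathbb E\log|N(0,1)|>-\log2$. Hence $\mathbb E\Lambda_0\le k\log(2R)+k\log2$. ∎

### A.5 Proof of Proposition 4.7

Assumption 4.2 holds with $L=3$, and $\psi$ spans all functions. In all three parts, on the region $Q(2)\ge Q(1)$ we have
$$\mathcal TQ-Q=U(Q-Q^*),\qquad U=\begin{pmatrix}-1&0.9\\0&-0.1\end{pmatrix}.$$

**Part 1.** The space $\mathcal V$ consists of the constants. For $\phi_0=(1,2)/\sqrt{1.3}$, we have $\langle\phi_0,1\rangle\ne0$, so $\Lambda_0<\infty$ and Theorem 4.6 applies. For $\eta=0$ and $w\ge0$,
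$$\dot w=\frac{1.1}{\sqrt{1.3}}+\frac{0.68}{1.3}\,w,$$
so $w_t$ diverges exponentially.

**Part 2.** As a matrix acting on functions,
$$GU=\frac15\begin{pmatrix}-0.9&0.79\\-1.8&1.57\end{pmatrix}.$$
It has real eigenvalues $\kappa_1>\kappa_2>0$. Along the linear system, $Q_t(2)-Q_t(1)$ is a combination of $e^{\kappa_1t}$ and $e^{\kappa_2t}$, with initial value $0$ and initial slope $0.24$. It therefore equals $c(e^{\kappa_1t}-e^{\kappa_2t})$ with $c>0$. The trajectory stays in the region $Q(2)\ge Q(1)$ and diverges exponentially.

**Part 3.** Now $Q^*=(1,2)$. Suppose that $Q_t\to Q^*$. Then $\Pi_t$ tends to the projection $\Pi_*$ onto the line through $Q^*$, and $\eta_t\|Q_t\|^2$ tends to some $\kappa\in(0,\eta)$. Thus
$$\dot Q_t=(M+o(1))(Q_t-Q^*),\qquad M=(\Pi_*+\kappa\,\Pi_*^\perp G\,\Pi_*^\perp)\,U.$$
Here $\det M>0$ and $\operatorname{tr}M=0.68/1.3+O(\eta)>0$. Both eigenvalues have positive real part, so some positive definite quadratic form in $Q_t-Q^*$ is eventually nondecreasing. Convergence then forces $Q_t=Q^*$ at a finite time. This is impossible, because $\|\dot Q_t\|\le4L\|Q_t-Q^*\|$ and $Q_0\ne Q^*$. ∎

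## B Minibatch Dynamics: Proof of Theorem 4.8

We show that the interpolated iterates form a $\zeta$-solution. All $O(\cdot)$ terms below have absolute constants.

**Coordinates.** Let $\tilde\psi=\Sigma^{-1/2}\psi$, with the inverse taken on the range of $\Sigma$. Identify each function in $\operatorname{span}\psi$ with its coefficients in $\tilde\psi$. The $L^2(\mu)$ inner product becomes Euclidean, and $G$ becomes $\Sigma$. We have $|\tilde\psi|\le\lambda^{-1/2}$ almost everywhere. This bound also holds almost surely at all next pairs $(s',a')$, since these avoid $\mu$-null sets by Assumption 4.2.

**Concentration.** Let $\omega=\zeta/(C_1L^2)$ for a large absolute constant $C_1$. By hypothesis, we may take $\epsilon\le\omega$. At step $j$, define
$$\widehat I=\widehat{\mathbb E}[\tilde\psi\tilde\psi^\top],\qquad \hat\delta=\widehat{\mathbb E}[\delta\tilde\psi].$$
Given the past, their means are $I$ and $\delta_j=\mathcal TQ_j-Q_j$, where we use $\vartheta=0$. Their summands are bounded by $1/\lambda$ in Frobenius norm and by $2(1+\|Q_j\|)/\lambda$, respectively.

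An average of $n$ independent vectors of norm at most $b$ deviates from its mean by at most $b/\sqrt n$ in expectation. McDiarmid's inequality and a union bound therefore show that, with probability at least $1-p$, all $j<J$ satisfy
$$\|\widehat I-I\|\le\omega,\qquad |\hat\delta-\delta_j|\le\omega(1+\|Q_j\|).$$
We work on this event.

**One step.** Let the columns of $F$ be the features after step 2, so that $Q_j=Fw$ and $F^\top\widehat IF=I$. Then
$$F^\top F=I+O(\omega),\qquad FF^\top=\Pi_j+O(\omega),\qquad |w|=(1+O(\omega))\|Q_j\|.$$
Since $\|\delta_j\|\le2L(1+\|Q_j\|)$, the function $v^\top\psi$ from step 4 has coefficients
$$\hat g=(I-FF^\top\widehat I)\,G\,(I-\widehat IFF^\top)\,\hat\delta=\Pi_j^\perp G\,\Pi_j^\perp\delta_j+O\big(\omega L(1+\|Q_j\|)\big).$$

**Interpolation.** Let $\widehat N_j$ be the algorithm's normalizer at step $j$. For $t=j\epsilon+\tau$ with $0\le\tau\le\epsilon$, set
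$$F_t=F+\tau\eta\widehat N_j^{-2}\,\hat gw^\top,\qquad w_t=w+\tau F^\top\hat\delta,\qquad Q_t=F_tw_t,$$
and let $\Pi_t$ project onto the range of $F_t$. Step 2 changes neither the range nor the Q-function, so $(\Pi_t,Q_t)$ is continuous across steps. Within a step,
$$\|F_t-F\|+\|\Pi_t-\Pi_j\|=O(\epsilon\eta L),\qquad \|Q_t-Q_j\|=O\big(\epsilon L(1+\|Q_j\|)\big).\tag{B.1}$$
Comparing the two discounted maxima term by term gives $N_t=(1+O(\omega L))\widehat N_j$. Assumption 4.2 and (B.1) give
$$|\delta_t-\hat\delta|+|g_t-\hat g|=O(\omega L^2N_t).$$
The derivatives of the interpolation are
$$\dot Q_t=F_tF^\top\hat\delta+\eta\widehat N_j^{-2}(w^\top w_t)\,\hat g,$$
$$\dot\Pi_t=X_t+X_t^\top,\qquad X_t=\eta\widehat N_j^{-2}\,\Pi_t^\perp\hat g\,w^\top(F_t^\top F_t)^{-1}F_t^\top.$$
Substituting the preceding estimates shows that (3.3) holds with errors $\|\Delta_t^Q\|=O(\omega L^2N_t)$ and $\|\Delta_t^\Pi\|=O(\omega L^2)$. For $C_1$ large enough, the curve is a $\zeta$-solution.

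**Conclusion.** The second case in the proof of Theorem 4.5 gives (4.1) for the interpolated curve. By (B.1), every $t$ in step $j$ satisfies
$$\mathrm{err}(Q_j)\le2\,\mathrm{err}(Q_t)+C\epsilon LH.$$
We square this inequality and average over $[0,T]$. Since $\epsilon^2L^2\le\eta$, the additional term is absorbed into the right-hand side of (4.1). ∎
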